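\documentclass[12pt,oneside]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\K{\mathcal{K}}
\def\I{\mathcal{I}}
\def\HH{\mathcal{H}}
\def\RA{\mathcal{R}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\xt{\tilde{\mathbf{x}}}
\def\yt{\tilde{y}}
\def\uu{\mathbf{u}}
\def\ind{\mathbf{1}}
\def\policy{\boldsymbol{\pi}}
\def\betaa{\beta^{\mathrm{Alg}}}
\def\Ialg{I^{\mathrm{Alg}}}
\def\CV{\mathrm{CV}}
\def\Feas{\mathrm{Feas}}

\begin{document}
\title{Robustness Guarantees using Cross-Validation for Learned Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Our aim is to simplify the proofs that uncertainty sets learned from data lead to robust decisions. The central guarantee of Tulabandhula and Rudin (2014) states that a set of ``good'' models, defined through an empirical Rademacher average, contains the best model in its class with high probability. The known proofs combine symmetrization with concentration of a supremum. We give a proof that uses neither. On every sample, the cross-validation error over all splits is at most the training error plus twice the empirical Rademacher average. What remains is Hoeffding's bound for one model on held-out data. The argument improves the constant and extends to losses with bounded variance. We also obtain the guarantees for directly fitted uncertainty sets from one short induction, so that all four main theorems of that paper are proved here from first principles.

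\smallskip\noindent\textit{Keywords:} robust optimization, uncertainty sets, Rademacher averages, cross-validation.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A decision maker who learns an uncertainty set from past data needs to know that the resulting policy is likely to be feasible in the future. \citet{TR14} proved guarantees of this kind with the tools of empirical process theory. How many of those tools are needed? Can one see directly why twice the empirical Rademacher average is enough of an allowance for overfitting?

Portfolio allocation illustrates the issue. An investor forecasts returns from market features, and finds that many models fit the history almost equally well. She keeps every model whose training error is near the minimum, and picks a portfolio that is acceptable under all of their forecasts, with a margin for residual noise. She is protected provided that she has kept $\beta^*$, the model in her class with the least expected loss. So she must bound the gap between the training error of $\beta^*$ and that of the empirical minimizer $\betaa$. There are two ways to do this.

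\noindent\textbullet\; Using uniform convergence: Since $\betaa$ depends on the data, one controls all models at once. McDiarmid's inequality compares the largest deviation with its mean. A ghost sample compares that mean with the expected Rademacher average. McDiarmid's inequality then compares the expected average with the empirical one.

\noindent\textbullet\; Using cross-validation, as we do here: A vector of Rademacher signs splits the sample into a test part and a training part. The signed sum of losses is then exactly test loss minus training loss. Hence, writing $\CV$ for the test error averaged over all splits,
\[
\CV\;\le\;\text{training error of }\betaa\;+\;2\times\text{empirical Rademacher average}
\]
on every sample. On the other hand, a fitted model cannot beat $\beta^*$ on held-out data except by luck. So the training error of $\beta^*$ is unlikely to be much larger than $\CV$.

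\citet{TR14} state four main results, which fall into two groups. We keep their theorem numbers.

\noindent\textbf{\textit{(a)}} Theorems \ref{thm:general} and \ref{thm:quantile} concern sets read directly from fitted models.

\noindent\textbf{\textit{(b)}} Theorems \ref{thm:good} and \ref{thm:goodq} concern sets built from all good models. We regard Theorem \ref{thm:good} as the main theorem, since it formalizes the model uncertainty that motivates their paper.

We have two objectives: (i) to prove Theorem \ref{thm:good}, and with it Theorem \ref{thm:goodq}, by the cross-validation argument, and (ii) to prove Theorems \ref{thm:general} and \ref{thm:quantile} by one induction in place of three separate inequalities. Each of our statements is at least as strong as the original.

Section \ref{sec:background} reviews earlier work and Section \ref{sec:formulation} fixes the setting. Sections \ref{sec:general}--\ref{sec:goodq} state the guarantees, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} concludes. The proof of the main theorem is in Section \ref{subsec:main} and depends only on Hoeffding's lemma.

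\section{Background Literature}\label{sec:background}

Rademacher risk bounds go back to \citet{Kol01}, \citet{BBL02} and \citet{BM02}. Their proof by ghost-sample symmetrization and the inequality of \citet{McD89} remains the standard one; see \citet[Theorem 3.3]{MRT18} and \citet[Theorem 9.5]{BSS26}. Later work showing that near-minimizers of the empirical risk form a confidence set for $\beta^*$ also relies on uniform convergence \citep{DW23}. The shortest proof of Theorem \ref{thm:good} that we know along these lines applies McDiarmid's inequality once, to the training-error gap minus twice the empirical Rademacher average, and then shows by symmetrization that this quantity has nonpositive mean. It still needs both tools.

The ingredients of our argument have precedents. Comparing losses on two halves of a sample is the idea behind the maximum discrepancy penalty of \citet{BBL02}, and \citet{Arl09} discusses the correspondence between resampling weights and data splits. Bounding an average of dependent sample means by convexity is a device of \citet{Hoe63}, used for cross-validation by \citet{BKL99}. Testing the true parameter against a fit from the other part of the sample is the basis of universal inference \citep{WRB20,DMW24}.

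The nearest works are those of \citet{Cor10} and \citet{XFH20}. Cornec controls the fluctuation of the cross-validation error by convexity and Hoeffding's lemma, and our probabilistic step is a weighted version of that calculation. He handles the remaining term by Vapnik--Chervonenkis uniform convergence. Xu, Fisher and Hong bound the cross-validation error by the training error, a Rademacher complexity and a term for sampling variation. Our contribution is to observe that, when all splits are used, this comparison is deterministic and makes uniform convergence unnecessary. We have not seen this proof elsewhere. It fits the program of \citet{RR26}, who separate the deterministic and probabilistic parts of generalization arguments but leave Rademacher bounds aside.

Our induction for group (a) combines known ideas. Its potential, in which examples not yet seen are replaced by signed random ones, has the form of the random-playout relaxations of \citet{RSS12}. The exchange of two indices comes from the proof of the contraction inequality \citep{LT91,MZ03}. The iteration of Hoeffding's lemma is the usual martingale method \citep{Hoe63,McD89}.

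\section{Formulation}\label{sec:formulation}

The setting is that of \citet{TR14}. The training examples $S=\{z^i=(\x^i,y^i)\}_{i=1}^n$ and the future examples $\{(\xt^j,\yt^j)\}_{j=1}^m$ are independent copies of $z=(\x,y)$, with $y$ real. From $S$ we construct a set $C_S(\x)\subseteq\R$ for each $\x$. The policy $\policy^*$ is a solution of
\[
\min_{\policy}\max_{\uu\in\U}\rho(\policy,\uu)\quad\text{s.t.}\quad F(\policy,\uu)\in\K\ \text{ for all }\uu\in\U,
\qquad\text{where }\U=\prod_{j=1}^m C_S(\xt^j).
\]
Let $\Feas$ be the event $F(\policy^*,[\yt^1\dots\yt^m]^T)\in\K$. It occurs whenever $\yt^j\in C_S(\xt^j)$ for all $j$. These $m$ events are independent given $S$, so
\begin{equation}\label{eq:feas}
\P(\Feas\mid S)\ge \P\big(y\in C_S(\x)\mid S\big)^m .
\end{equation}

Write $Pf=\E f(z)$ and $P_Sf=\frac1n\sum_i f(z^i)$. With independent uniform signs $\sigma^i$, the empirical and expected Rademacher averages of a class $\HH$ are
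\[
\RA_S(\HH)=\frac1n\,\E_\sigma\sup_{h\in\HH}\Big|\sum_{i=1}^n\sigma^ih(z^i)\Big|,\qquad \RA(\HH)=\E\,\RA_S(\HH).
\]
Throughout, $0<\delta<1$ and $[s]_+=\max(s,0)$. We follow the usual convention that suprema, and choices of approximate minimizers, are measurable. This holds, for example, if each function in the class is a pointwise limit of functions from a fixed countable subclass: one chooses the first suitable member of that subclass.

\subsection{Uncertainty sets from fitted models}

\noindent\textbf{General prediction models}: Let $\I$ be a class of maps from features to measurable subsets of $\R$. Let $l\circ\I$ consist of the functions $\ind[y\notin I(\x)]$ with $I\in\I$. An arbitrary algorithm picks $\Ialg\in\I$ from $S$, and
\begin{equation}\label{eq:set1}
C_S(\x)=\Ialg(\x).
\end{equation}

\noindent\textbf{Conditional quantile models}: Let $\B_0$ be a class of real-valued models. An arbitrary algorithm, such as quantile regression, picks $\beta_p,\beta_q\in\B_0$ as estimates of the conditional quantiles at levels $\delta_p\le\delta_q$. Then
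\begin{equation}\label{eq:set2}
C_S(\x)=\big[\min(\beta_p(\x),\beta_q(\x)),\ \max(\beta_p(\x),\beta_q(\x))\big].
\end{equation}

\subsection{Uncertainty sets from ``good'' models}

\noindent\textbf{One set of good models}: Suppose that the losses $l(\beta(\x),y)$, $\beta\in\B_0$, lie in a fixed interval of length $M>0$. Denote this class of functions by $l\circ\B_0$, and the expected and empirical losses by $l_\P(\beta)$ and $l_S(\beta)$. Let $\beta^*$ minimize $l_\P$ and let $\betaa$ minimize $l_S$ over $\B_0$. For a tolerance $\gamma$, define
\begin{equation}\label{eq:B}
\B=\big\{\beta\in\B_0:\ l_S(\beta)\le l_S(\betaa)+2\RA_S(l\circ\B_0)+\gamma\big\}.
\end{equation}

\noindent\textbf{Assumption A}: A known pair $(E,\delta_e)$ satisfies $\P(|y-\beta^*(\x)|\in E)\ge1-\delta_e$.

\noindent The predictions of the good models are widened by $e=\sup E$:
\begin{equation}\label{eq:set3}
C_S(\x)=\Big[\inf_{\beta\in\B}\beta(\x)-e,\ \sup_{\beta\in\B}\beta(\x)+e\Big].
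\end{equation}

\noindent\textbf{Two sets of good models}: For $\tau\in\{\delta_p,\delta_q\}$, the conditional quantile $\mu^\tau$ satisfies $\P(y\le\mu^\tau(\x)\mid\x)=\tau$, as in \citet{TR14}. Define $\beta^{\tau,*}$ and $\B^\tau$ in the same way as $\beta^*$ and $\B$, using the pinball loss $\tau[y-\beta(\x)]_++(1-\tau)[\beta(\x)-y]_+$. Its range is again assumed to have length at most $M$.

\noindent\textbf{Assumption B}: Known pairs $(E^\tau,\delta_e^\tau)$ satisfy $\P(|\mu^\tau(\x)-\beta^{\tau,*}(\x)|\in E^\tau)\ge1-\delta_e^\tau$.

\noindent With $e=\sup(E^{\delta_p}\cup E^{\delta_q})$, put
\begin{equation}\label{eq:set4}
C_S(\x)=\Big[\inf_{\beta\in\B^{\delta_p}\cup\B^{\delta_q}}\beta(\x)-e,\ \sup_{\beta\in\B^{\delta_p}\cup\B^{\delta_q}}\beta(\x)+e\Big].
\end{equation}

\section{Robustness guarantee for general prediction functions}\label{sec:general}

\begin{theorem}\label{thm:general}
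Let $\U$ be built from \eqref{eq:set1}. With probability at least $1-\delta$ over $S$,
\[
\P(\Feas\mid S)\ge\left[1-\frac1n\sum_{i=1}^n\ind[y^i\notin\Ialg(\x^i)]-2\RA(l\circ\I)-\sqrt{\frac{\log(1/\delta)}{2n}}\right]_+^m .
\]
\end{theorem}

This is the original bound with the original constants. It is proved in Section \ref{subsec:general}.

\section{Robustness guarantee for conditional quantile functions}\label{sec:quantile}

Fix $\epsilon>0$, and let $r^-_\epsilon(s)=\min(1,[-s/\epsilon]_+)$ and $r^+_\epsilon(s)=\min(1,[1-s/\epsilon]_+)$.

\begin{theorem}\label{thm:quantile}
Let $\U$ be built from \eqref{eq:set2}. With probability at least $1-\delta$ over $S$,
\[
\P(\Feas\mid S)\ge\left[\frac1n\sum_{i=1}^n\Big(r^-_\epsilon(y^i-\beta_q(\x^i))-r^+_\epsilon(y^i-\beta_p(\x^i))\Big)-\frac4\epsilon\RA(\B_0)-2\sqrt{\frac{\log(2/\delta)}{2n}}\right]_+^m .
\]
\end{theorem}

The original bound has $8/\epsilon$ in place of $4/\epsilon$. The proof is in Section \ref{subsec:quantile}.

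\section{Robustness guarantee for one set of good models}\label{sec:good}

\begin{theorem}\label{thm:good}
Let $\B$ be given by \eqref{eq:B} with any $\gamma\ge2M\sqrt{\log(1/\delta)/n}$.
\begin{enumerate}
\item We have $\P(\beta^*\in\B)\ge1-\delta$.
\item If Assumption A holds and $\U$ is built from \eqref{eq:set3}, then $\P(\Feas)\ge(1-\delta)(1-\delta_e)^m$.
\end{enumerate}
\end{theorem}

The original theorem is the case $\gamma=4M\sqrt{\log(3/\delta)/(2n)}$, which is more than $\sqrt2$ times the tolerance we need. The proof is in Section \ref{subsec:main}.

\subsection{Robustness guarantee when the loss is unbounded}
Our proof uses boundedness only to control the held-out loss of one model at a time. A variance bound can therefore take its place, with no condition on the supremum of the loss over the class.

\begin{proposition}\label{prop:var}
In place of boundedness, suppose that the loss is nonnegative, and that every $\beta\in\B_0$ satisfies $l_\P(\beta)<\infty$ and $\operatorname{Var}[l(\beta^*(\x),y)-l(\beta(\x),y)]\le v$, where $v>0$. Then both conclusions of Theorem \ref{thm:good} hold for $\gamma\ge\sqrt{2v/(n\delta)}$.
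\end{proposition}

\section{Robustness guarantee for sets of good quantile models}\label{sec:goodq}

\begin{theorem}\label{thm:goodq}
Let $\B^{\delta_p}$ and $\B^{\delta_q}$ be defined with any $\gamma\ge2M\sqrt{\log(1/\delta)/n}$.
\begin{enumerate}
\item For each $\tau\in\{\delta_p,\delta_q\}$, we have $\P(\beta^{\tau,*}\in\B^\tau)\ge1-\delta$.
\item If Assumption B holds and $\U$ is built from \eqref{eq:set4}, then
\[
\P(\Feas)\ge(1-\delta)\big[(1-\delta_e^{\delta_p})^m+(1-\delta_e^{\delta_q})^m\big]+(\delta_q-\delta_p)^m-2 .
\]
\end{enumerate}
\end{theorem}

Again the original theorem is the case $\gamma=4M\sqrt{\log(3/\delta)/(2n)}$.

\subsection{Insights and comparison of the proofs}
The original proof of Theorem \ref{thm:good} uses McDiarmid's inequality twice, symmetrization, Hoeffding's inequality, and a union bound over three events. Ours uses one deterministic inequality and one moment generating function. It has no martingale, ghost sample or union bound, and the uniform deviation $\sup_\beta|l_\P(\beta)-l_S(\beta)|$ never appears. The size of the model class enters only in the deterministic step, and the distribution enters only in the other step. Proposition \ref{prop:var} confirms that no bounded-differences argument is hidden in the proof, since it covers cases where the differences are unbounded.

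For Theorems \ref{thm:general} and \ref{thm:quantile} the saving is more modest. They involve the expected Rademacher average, and we still reveal the examples one at a time. However, concentration, symmetrization and contraction, which normally take three proofs, are done in a single pass without a ghost sample.

\section{Proofs}\label{sec:proofs}

The only concentration tool we use is Hoeffding's lemma for a single random variable \citep{Hoe63}. We include its standard proof, together with the Chernoff bound.

\begin{lemma}\label{lem:hoeffding}
Let $X$ be a real random variable and let $\psi(\lambda)=\log\E e^{\lambda X}$.
\begin{enumerate}
\item[(i)] If $X$ lies in an interval of length $c$, then $\psi(\lambda)\le\lambda\E X+\lambda^2c^2/8$.
\item[(ii)] If $w>0$ and $\psi(\lambda)\le w\lambda^2$ for all $\lambda>0$, then $\P\big(X>2\sqrt{w\log(1/\delta)}\big)\le\delta$.
\end{enumerate}
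\end{lemma}

\begin{proof}
For (i), $\psi''(\lambda)$ is the variance of $X$ under the law reweighted in proportion to $e^{\lambda X}$, so it is at most $c^2/4$. Integrate twice, using $\psi(0)=0$ and $\psi'(0)=\E X$. For (ii), apply Markov's inequality to $e^{\lambda X}$ with $\lambda=\sqrt{\log(1/\delta)/w}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{subsec:general}

The next lemma serves this theorem and Theorem \ref{thm:quantile}. It is not used after that.

\begin{lemma}\label{lem:replace}
Let $\{f_t\}$ and $\HH=\{h_t\}$ be families of functions with a common index set. Suppose that $0\le f_t\le1$ and $|f_t-f_u|\le|h_t-h_u|$ pointwise for all $t,u$. Then, with probability at least $1-\delta$,
\[
\sup_t\,(Pf_t-P_Sf_t)\le2\RA(\HH)+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
\end{lemma}

\begin{proof}
We may assume $\RA(\HH)<\infty$. Jensen's inequality in $\sigma^2,\dots,\sigma^n$ gives $\E\sup_t|h_t(z)|\le n\RA(\HH)$, so the suprema below are integrable. For any bounded family of numbers $a_t$,
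\begin{align}
\E_z\sup_t\big(a_t+Pf_t-f_t(z)\big)
&\le\sup_t\big(\tfrac{a_t}2+Pf_t\big)+\E_z\sup_u\big(\tfrac{a_u}2-f_u(z)\big)\nonumber\\
&\le\E_z\sup_{t,u}\big(\tfrac{a_t+a_u}2+f_t(z)-f_u(z)\big)\nonumber\\
&\le\E_z\sup_{t,u}\big(\tfrac{a_t+a_u}2+h_t(z)-h_u(z)\big)
=\E_{z,\sigma}\sup_t\big(a_t+2\sigma h_t(z)\big).\label{eq:onestep}
\end{align}
The second inequality is $\sup\E\le\E\sup$. The third uses $f_t-f_u\le|h_t-h_u|$, after which the absolute value can be dropped because $t$ and $u$ may be exchanged.

For $0\le k\le n$, let $\E_k$ denote expectation given $z^1,\dots,z^k$, and put
\[
V_k=\E_k\sup_t\Big(\sum_{i\le k}\big(Pf_t-f_t(z^i)\big)+2\sum_{i>k}\sigma^ih_t(z^i)\Big).
\]
Then $V_0\le2n\RA(\HH)$ and $V_n=n\sup_t(Pf_t-P_Sf_t)$. Apply \eqref{eq:onestep} with $a_t$ equal to the sum of the terms with $i\ne k$, and average over the variables with $i>k$. This gives $\E_{k-1}V_k\le V_{k-1}$. When only $z^k$ varies, $V_k$ stays in an interval of length $1$, since $0\le f_t\le1$. By Lemma \ref{lem:hoeffding}(i), $\E_{k-1}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\lambda^2/8}$ for $\lambda>0$. Hence $\E e^{\lambda(V_n-V_0)}\le e^{n\lambda^2/8}$, and Lemma \ref{lem:hoeffding}(ii) finishes the proof.
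\end{proof}

Take $f_I=h_I=\ind[y\notin I(\x)]$ for $I\in\I$. At $I=\Ialg$, the lemma bounds $\P(y\notin C_S(\x)\mid S)$, and \eqref{eq:feas} gives Theorem \ref{thm:general}.\qed

\subsection{Proof of Theorem \ref{thm:quantile}}\label{subsec:quantile}

Write $g^\pm_\beta(z)=r^\pm_\epsilon(y-\beta(\x))$. Since $g^-_\beta\le\ind[y\le\beta(\x)]\le g^+_\beta$,
\[
\P(y\in C_S(\x)\mid S)\ge\P(y\le\beta_q(\x)\mid S)-\P(y\le\beta_p(\x)\mid S)\ge Pg^-_{\beta_q}-Pg^+_{\beta_p}.
\]
Both functions $r^\pm_\epsilon$ are $(1/\epsilon)$-Lipschitz. So Lemma \ref{lem:replace} applies to each of the families $\{1-g^-_\beta\}$ and $\{g^+_\beta\}$, with $h_\beta=\beta(\x)/\epsilon$ and with $\delta/2$ in place of $\delta$. Adding the two bounds shows that, with probability at least $1-\delta$,
\[
Pg^-_{\beta_q}-Pg^+_{\beta_p}\ge P_Sg^-_{\beta_q}-P_Sg^+_{\beta_p}-\frac4\epsilon\RA(\B_0)-2\sqrt{\frac{\log(2/\delta)}{2n}} .
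\]
Now use \eqref{eq:feas}.\qed

\subsection{Proof of Theorem \ref{thm:good}}\label{subsec:main}

For $T\subseteq\{1,\dots,n\}$, write $L_T(\beta)=\sum_{i\in T}l(\beta(\x^i),y^i)$. Fix $\eta>0$. Let $\beta_T$ minimize $L_{T^c}$ over $\B_0$ to within $\eta$, and let it depend only on the examples outside $T$. With $\E_T$ denoting the average over all $2^n$ test sets $T$, define
\[
\CV=\frac2n\,\E_T\,L_T(\beta_T).
\]
Each index lies in half of the sets. So $\frac2n\E_TL_T(\beta)=\frac2n\E_TL_{T^c}(\beta)=l_S(\beta)$ for any $\beta$ that does not depend on $T$.

\medskip\noindent\textbf{Step 1: $\CV$ is not much larger than $l_S(\betaa)$.}
Put $\sigma^i=1$ for $i\in T$ and $\sigma^i=-1$ otherwise. Then
\[
L_T(\beta_T)=L_{T^c}(\beta_T)+\sum_{i=1}^n\sigma^il(\beta_T(\x^i),y^i)
\le L_{T^c}(\betaa)+\eta+\sup_{\beta\in\B_0}\Big|\sum_{i=1}^n\sigma^il(\beta(\x^i),y^i)\Big| .
\]
Applying $\frac2n\E_T$ gives, for every sample $S$,
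\begin{equation}\label{eq:cv}
\CV\le l_S(\betaa)+2\RA_S(l\circ\B_0)+2\eta/n .
\end{equation}

\medskip\noindent\textbf{Step 2: $l_S(\beta^*)$ is not much larger than $\CV$.}
The difference $X=l_S(\beta^*)-\CV$ can be written as
\begin{equation}\label{eq:mix}
X=\sum_{T\ne\emptyset}p_TX_T,\qquad p_T=\frac{|T|}{n2^{n-1}},\qquad X_T=\frac{L_T(\beta^*)-L_T(\beta_T)}{|T|},
\end{equation}
and the weights $p_T$ sum to one. Given the examples outside $T$, the model $\beta_T$ is fixed, and $X_T$ is an average of $|T|$ independent variables in $[-M,M]$. Their mean is $l_\P(\beta^*)-l_\P(\beta_T)\le0$. Lemma \ref{lem:hoeffding}(i), applied to each of them, gives $\E e^{\lambda X_T}\le e^{\lambda^2M^2/(2|T|)}$ for $\lambda>0$. By H\"older's inequality,
\[
\log\E e^{\lambda X}\le\sum_{T\ne\emptyset}p_T\log\E e^{\lambda X_T}\le\sum_{T\ne\emptyset}\frac{\lambda^2M^2}{n2^n}\le\frac{\lambda^2M^2}{n}.
\]
By Lemma \ref{lem:hoeffding}(ii), $X\le2M\sqrt{\log(1/\delta)/n}\le\gamma$ with probability at least $1-\delta$.

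\medskip
Together, the two steps show that the event
\[
l_S(\beta^*)\le l_S(\betaa)+2\RA_S(l\circ\B_0)+\gamma+2\eta/n
\]
has probability at least $1-\delta$. As $\eta\downarrow0$, these events decrease to $\{\beta^*\in\B\}$. This proves part (1).

If $\beta^*\in\B$, then $C_S(\x)$ contains $[\beta^*(\x)-e,\beta^*(\x)+e]$. For such $S$, Assumption A and \eqref{eq:feas} give $\P(\Feas\mid S)\ge(1-\delta_e)^m$. Averaging over $S$ proves part (2).\qed

\subsection{Proof of Proposition \ref{prop:var}}

The models $\beta_T$ exist because the loss is nonnegative, and only the tail bound in Step 2 changes. Given the examples outside $T$, the variable $X_T$ has nonpositive mean and variance at most $v/|T|$. Thus $\E\big([X_T]_+^2\big)\le v/|T|$. By \eqref{eq:mix} and convexity,
\[
\E\big([X]_+^2\big)\le\sum_{T\ne\emptyset}p_T\frac v{|T|}\le\frac{2v}n .
\]
Markov's inequality gives $\P(X>\gamma)\le2v/(n\gamma^2)\le\delta$.\qed

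\subsection{Proof of Theorem \ref{thm:goodq}}

Part (1) is Theorem \ref{thm:good}(1) for the pinball loss. For part (2), let $G_\tau$ be the event that $\beta^{\tau,*}\in\B^\tau$ and that $|\mu^\tau(\xt^j)-\beta^{\tau,*}(\xt^j)|\in E^\tau$ for all $j$. Let $D$ be the event that $\mu^{\delta_p}(\xt^j)\le\yt^j\le\mu^{\delta_q}(\xt^j)$ for all $j$. By independence,
\[
\P(G_\tau)\ge(1-\delta)(1-\delta_e^\tau)^m,\qquad \P(D)\ge(\delta_q-\delta_p)^m .
\]
On $G_{\delta_p}\cap G_{\delta_q}$, each interval $C_S(\xt^j)$ contains both conditional quantiles at $\xt^j$. If $D$ also occurs, it contains $\yt^j$. Therefore $\P(\Feas)\ge\P(G_{\delta_p})+\P(G_{\delta_q})+\P(D)-2$, which gives the stated bound.\qed

\section{Conclusion}\label{sec:conclusion}

We have proved the four main robustness guarantees of \citet{TR14} from Hoeffding's lemma, three of them with better constants. For sets of good models, uniform convergence is not needed. Twice the empirical Rademacher average bounds the gap between cross-validation error and training error on every sample, and the best model in the class is unlikely to do much worse than cross-validation.

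\end{document}
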